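# WHEN FULLY DYNAMIC LEAST-SQUARES REGRESSION IS SUBQUADRATIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A least-squares solution in dimension $d$ can be updated in $O(d^2)$ time when a row is inserted or deleted. Under the OMv Conjecture this is essentially optimal, even for a 1.01-approximation. We show that the barrier falls if the optimal loss changes slowly, if the approximation ratio is large, or if only the optimal loss and the leverage scores are wanted.

Suppose that each update changes the optimal squared loss by at most a $\Delta$ fraction, where $\Delta=1$ is no restriction. We maintain a solution whose squared loss is within $1+\epsilon$ of optimal in amortized time $d^{2+o(1)}/\min\{k,d^{1/5}\}$. Here $k=\max\{1,(\epsilon/\Delta)^{1/3},\epsilon\}$ against an adaptive adversary, and $k=\max\{1,\sqrt{\epsilon/\Delta},\epsilon/\sqrt\Delta\}$ against an oblivious one. Under OMv both bounds are tight whenever $k\le d^{1/5}$, so the two adversaries are polynomially separated. With no restriction on $\Delta$, we estimate the optimal loss and the leverage scores to any constant accuracy in amortized time $d^{1.8+o(1)}$ (adaptive) or $O(d^{1.53})$ (oblivious).

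The algorithms are randomized and use exact real arithmetic and fast matrix multiplication. They assume polynomially many rows of polynomially bounded norm, and either a polynomially small ridge term or polynomially bounded conditioning.

## 1 INTRODUCTION

Least-squares regression (LSR) asks, given $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, for a vector $x$ minimizing $\|Ax-b\|_2^2$. Sketching solves the static problem in time close to $\mathrm{nnz}(A)+d^\omega$, where $\omega$ is the matrix multiplication exponent (Clarkson & Woodruff, 2017). When the rows change one at a time, recursive least squares updates the exact solution in $O(d^2)$ operations (Plackett, 1950; Kalman, 1960).

**Fully dynamic least-squares.** The paper *Dynamic Least-Squares Regression* (Anonymous) showed that approximation helps greatly when rows are only inserted: on long streams, constant accuracy costs nearly linear amortized time. Its authors asked whether deletions can be supported as cheaply. Deletions arise in sliding windows, outlier removal and unlearning.

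Jiang, Peng & Weinstein (2023) answered negatively. Under the Online Matrix-Vector (OMv) Conjecture, a 1.01-approximation under adaptive insertions and deletions needs $d^{2-o(1)}$ time per update. This left the classical quadratic update as the only general method for dense rows.

That lower bound concerns one ratio, one kind of output, and sequences in which a single row may change the optimal loss arbitrarily. In statistical data, a single row usually accounts for a tiny part of the loss. We therefore ask:

*When do deletions really force quadratic update time, and what is the right update time when they do not?*

### 1.1 OVERVIEW OF OUR RESULTS

Call an update sequence *$\Delta$-stable* if any two consecutive optimal losses differ by at most $\Delta$ times the larger one. Every sequence is 1-stable. Stability does not bound leverage scores: a new row can ruin the previous solution while barely changing the optimal loss. For a ratio $1+\epsilon$ on the squared loss, where $\epsilon$ may be large, put

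$$k_{\rm ad}=\max\{1,\ (\epsilon/\Delta)^{1/3},\ \epsilon\},\qquad k_{\rm ob}=\max\{1,\ \sqrt{\epsilon/\Delta},\ \epsilon/\sqrt\Delta\}.$$

All results are in the arithmetic model of Section 2, under Assumption 2.2.

**Theorem 1.1** (Main result, informal version of Theorem 3.1). *On $\Delta$-stable sequences of row insertions and deletions, a $(1+\epsilon)$-approximate solution can be maintained in amortized time $d^{2+o(1)}/\min\{k_{\rm ad},d^{1/5}\}$ against an adaptive adversary, and $d^{2+o(1)}/\min\{k_{\rm ob},d^{1/5}\}$ against an oblivious one.*

**Theorem 1.2** (Hardness, informal version of Theorem 4.2). *Under OMv, each of these bounds is optimal up to a factor $d^{o(1)}$ whenever its parameter $k_{\rm ad}$ or $k_{\rm ob}$ is at most $d^{1/5}$.*

Three special cases illustrate the trade-off.

- **Arbitrary sequences.** For $2\le c\le d^{1/10}$, approximating $\min_x\|Ax-b\|_2$ within a factor $c$ by an explicit solution costs $d^{2\pm o(1)}/c^2$ per update, the lower bound being under OMv.
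- **The Gaussian linear model.** Fix any sequence of full-rank feature matrices with at least $d+h$ rows, and let the labels be linear in the features plus i.i.d. Gaussian noise. Up to scaling, the optimal loss is $\chi^2$ with at least $h$ degrees of freedom, and each update changes it by a $\chi^2_1$ variable. So $\Delta=O(h^{-1}\log d)$ with high probability. For $h\ge d^{2/5}$ and polynomially bounded conditioning, constant accuracy takes $d^{1.8+o(1)}$ time.
- **The cost of adaptivity.** For $\epsilon=1$ and $\Delta=d^{-2/5}$, the oblivious problem takes $d^{9/5+o(1)}$ time. The adaptive problem needs $d^{28/15-o(1)}$ under OMv.

Our last result requires no stability. With the lower bound, it shows that estimating the optimal loss is polynomially easier than attaining it.

**Theorem 1.3** (Estimation, informal version of Theorem 3.2). *Under arbitrary row insertions and deletions, the optimal loss and a sketch that gives leverage scores can be maintained to any constant relative accuracy. The amortized time is $d^{1.8+o(1)}$ against an adaptive adversary and $O(d^{1.53})$ against an oblivious one.*

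We know of no earlier truly subquadratic bound for these tasks with dense rows.

### 1.2 RELATED WORK

**Insertions only.** The incremental algorithms of Anonymous and of Jiang et al. (2023) build on online row sampling (Cohen et al., 2020), which Goranci et al. (2026) analyze against adaptive adversaries. These analyses need the Gram matrix to grow monotonically.

**Dynamic matrix inverse.** Postponing updates and applying them in batches goes back to Sankowski (2004). Van den Brand et al. (2019) maintain determinants and square linear systems under row replacements in $O(d^{1.529})$ time. Such techniques also give exact least-squares quantities when an update changes only a few entries; see arXiv:2612.46974. A dense regression row changes a whole row and a whole column of the augmented system, so those bounds do not apply. Some hinted variants of OMv from that literature have been refuted (Alman & Vassilevska Williams, 2026). We use only the original conjecture.

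**Oblivious and adaptive adversaries.** Conditional separations are known for specially constructed problems (Beimel et al., 2022) and for graph problems (Bernstein et al., 2025).

**Borrowed tools.** Optimizing over a random subspace is the idea behind sketch-and-project (Gower & Richtárik, 2015). Subsampling a fixed redundant sketch to resist adaptivity appears in Cherapanamjeri & Nelson (2020), and preparing future sketches in bulk in Lee et al. (2019). Our cache uses the coherence-reducing weights of Cohen et al. (2015), computed by an iteration modelled on Cohen & Peng (2015). We hide a sketch's randomness by exact verification, as van den Brand et al. (2020) do. Proving hardness through iterative refinement is due to Jiang et al. (2023).

## 2 PROBLEM FORMULATION

We join each feature vector and its label into one row $m=(a,\beta)$, and from now on $d$ is the length of $m$. A solution $x$ is written as $z=(-x,1)$. Thus $z$ is *feasible* if $e^\top z=1$, where $e$ is the last coordinate vector. After update $t$, put

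$$G_t=I+\sum_{m\text{ present}}mm^\top,\qquad f_t(z)=z^\top G_tz .$$

Let $z_t$ be the feasible minimizer of $f_t$. Put $\mathrm{OPT}_t=f_t(z_t)$ and $\delta_t=|\mathrm{OPT}_t-\mathrm{OPT}_{t-1}|$.

**Definition 2.1** (Fully dynamic $(\epsilon,\Delta)$-LSR). *Let $\epsilon>0$ and $\Delta\in(0,1]$ be given. The data structure preprocesses an initial set of rows in $\mathrm{poly}(d)$ time. It then receives $T$ row insertions and deletions satisfying $\delta_t\le\Delta\max\{\mathrm{OPT}_{t-1},\mathrm{OPT}_t\}$. After each update it outputs a feasible $\hat z_t$. With probability at least $1-d^{-2}$, all outputs must satisfy $f_t(\hat z_t)\le(1+\epsilon)\mathrm{OPT}_t$.*

An *oblivious* adversary fixes the sequence in advance. An *adaptive* one chooses each update after seeing the earlier outputs.

**Assumption 2.2.** The number of initial rows, $T$, all row norms, $\epsilon$, $1/\epsilon$ and $1/\Delta$ are at most $d^{O(1)}$.

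**Remark 2.3.** Rows may be scaled up by any polynomial, so the term $I$ is a polynomially small ridge. If every data matrix $[A,b]$ has least singular value at least $1/\mathrm{poly}(d)$, such a scaling makes the ridge change every loss by a factor of at most $1+d^{-c}$, for any desired constant $c$. Our algorithms then solve the unregularized problem, after changing $\epsilon$ and $\Delta$ by constant factors.

**Model.** Arithmetic operations on reals, square roots, comparisons and random draws have unit cost. We do not analyze the bit complexity of the algorithms. "With high probability" (w.h.p.) means with probability $1-d^{-c}$ for any desired constant $c$ and large $d$. The notation $\tilde O$ hides powers of $\log d$.

Write $\|v\|_G^2=v^\top Gv$. The optimality condition is $G_tz_t=\mathrm{OPT}_t\,e$. Hence, for feasible $z$,

$$\mathrm{OPT}_t=1/(e^\top G_t^{-1}e),\qquad f_t(z)=\mathrm{OPT}_t+\|z-z_t\|_{G_t}^2. \tag{1}$$

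One of $G_{t-1},G_t$ is below the other. Apply (1) for the smaller matrix to the minimizer for the larger one. This gives

$$\|z_t-z_{t-1}\|_{G'}^2\le\delta_t\quad\text{whenever } 0\preceq G'\preceq G_{t-1}\text{ and } G'\preceq G_t. \tag{2}$$

## 3 FULLY DYNAMIC LSR DATA STRUCTURE

**Theorem 3.1** (Maintaining a solution). *Let $1\le k\le d^{1/5}$ be an integer. Under Assumption 2.2, Algorithms 1–2 have amortized update time $d^{2+o(1)}/k$ w.h.p. On a $\Delta$-stable sequence, w.h.p. for all $t$,*

$$\frac{f_t(\hat z_t)}{\mathrm{OPT}_t}-1=\begin{cases}O\big(k\min\{1,k^2\Delta\}\big)&\text{against an adaptive adversary,}\\ O\big(k\min\{\sqrt\Delta,k\Delta\}\big)&\text{against an oblivious adversary.}\end{cases}$$

*For $k=1$ the outputs are exact.*

Theorem 1.1 follows by taking $k=\max\{1,\lfloor c\min\{k_*,d^{1/5}\}\rfloor\}$, where $k_*$ is $k_{\rm ad}$ or $k_{\rm ob}$ and $c$ is a small constant.

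**Theorem 3.2** (Maintaining estimates). *Let $d^{-1/5}\le\epsilon\le1/2$. Under Assumption 2.2, and with no stability promise, one can output after every update a matrix $J_t\in\mathbb R^{d\times r}$, $r=O(\epsilon^{-2}\log d)$, such that for any given vector $a$, w.h.p.,*

$$\|J_t^\top a\|^2=(1\pm\epsilon)\,a^\top G_t^{-1}a.$$

*(a) Against an adaptive adversary, the amortized time is $d^{1.8+o(1)}/\epsilon$ w.h.p. The vector $a$ may depend on all outputs before $J_t$.*

*(b) If the updates and $a$ are fixed in advance, the amortized time is $\epsilon^{-O(1)}d^{1.53}$.*

Taking $a=e$ estimates $\mathrm{OPT}_t$, by (1). Taking $a$ to be a present row estimates its leverage score in time $O(r\cdot\mathrm{nnz}(a))$. We prove Theorem 3.2 in Appendix B.

**Notations.** Put $s=\lceil d/k\rceil$ and $K=\lceil k/\eta\rceil$, where $\eta\le1/2$ is a tolerance. Theorem 3.1 uses $\eta=1/2$. Time is divided into *phases* of $s$ updates, and phases into *epochs* of at most $k$ updates. Some rows are designated as *cached*.

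Let the current epoch start at time $t_0$. Write $G=G_{t_0}$ and $H=G^{-1}$. At time $t$, define the following matrices by their rows.

- $C_t$ and $F_t$ contain the rows that were present at time $t_0$ and have since been deleted: the cached ones and the uncached ones, respectively.
- $E_t$ contains the rows inserted after $t_0$ that are still present.
- $U_t$ contains $e^\top$ and every row inserted or deleted after $t_0$.

Put $G_t^c=G-C_t^\top C_t$ and $G_t^-=G_t^c-F_t^\top F_t$. Then

$$G_t=G_t^-+E_t^\top E_t,\qquad I\preceq G_t^-\preceq G_i\quad(t_0\le i\le t). \tag{3}$$

### 3.1 TECHNIQUE OVERVIEW

Rectangular matrix multiplication applies $k$ updates exactly in $d^{2+o(1)}$ time. The difficulty is to answer between these rebuilds.

**Searching a subspace.** Only the rows of $U_t$ distinguish the current problem from the old one. A random subspace of dimension $s$ can reproduce the effect of any displacement on these rows, while inflating its squared $G$-norm by $O(d/s)=O(k)$. By (2), the optimum moves a relative distance of $O(k\sqrt\Delta)$ within an epoch. This gives error $k^3\Delta$. Against an oblivious adversary, the $k$ small moves can be reproduced in independent subspaces. Their errors then add in squares, giving $k^2\Delta$.

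**Cheap fresh subspaces.** A new Gaussian subspace at every step would be too expensive to put into the right coordinates. We instead maintain one Gaussian frame of $O(d)$ vectors and sample from it. Every direction correlates with half of the frame, so learning the frame does not help the adversary.

**Deletions from a large pool.** Deleting a row $m$ may make the loss nearly flat along $Hm$, and we must then search that direction too. We cannot afford to maintain $Hm$ for all rows. We do so for $O(dK)$ cached rows, chosen so that the other deletions rarely matter. When they do, we end the epoch early.

**Lemma 3.3** (Cache). *With $\tilde O(d)$ extra time per update, one can compute on request, in time $\tilde O(Kd^{2.4})$, weights $w_i\in(0,1]$ for the present rows such that at most $dK$ of them differ from 1 and*

$$w_i\,m_i^\top W^{-1}m_i\le 21/K\ \text{ for all } i,\qquad\text{where } W=I+\sum_i w_im_im_i^\top .$$

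*This holds w.h.p. against an adaptive adversary.*

The proof is in Appendix B. The cache consists of the rows with $w_i<1$ at the start of the phase, together with the rows inserted during the phase.

**Implementation.** We draw a standard Gaussian matrix $\Omega\in\mathbb R^{d\times N}$ once, with $N=c_0d$ for a large constant $c_0$. We store $G$, $H$, a square matrix $Y$ with $YY^\top=H$, and $Y\Omega$. Note that $\|Yy\|_G=\|y\|$.

Let $\bar H,\bar Y$ be the values of $H,Y$ at the start of the phase. We keep $H-\bar H$ and $Y-\bar Y$ as products of a $d\times O(s)$ and an $O(s)\times d$ matrix. We store $\bar Hm$ for each cached row $m$. We also store $\bar Y\gamma$ for a supply of standard Gaussian vectors $\gamma$, each of which is used once. Then $Hm$ and $Y\gamma$ cost $O(ds)$ each.

Let $R_tR_t^\top=(I-C_tHC_t^\top)^{-1}$, and let $\gamma'$ be a fresh standard Gaussian vector. By the Woodbury identity,

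$$g=Y\gamma+HC_t^\top R_t\gamma'\ \sim\ \mathcal N\big(0,(G_t^c)^{-1}\big). \tag{4}$$

Preprocessing computes all stored matrices directly and starts the first phase.

**Algorithm 1** UPDATE (time $t$)

1. Record the update. If a row $m$ joins $C_t$, compute $Hm$.
2. Let $\hat\theta$ be the average of $\|F_tg\|^2$ over $O(\log d)$ fresh samples (4).
3. If $\hat\theta>\eta/2$, or the epoch has $k$ updates, or the phase has $s$ updates, call REBUILD and return $He/(e^\top He)$.
4. Let $\Omega_t$ consist of $s$ distinct columns of $\Omega$, chosen uniformly among those not yet used in this epoch. Compute $V_t=(Y\Omega_t)(Y\Omega_t)^\top U_t^\top$.
5. Let $\mathcal V_t$ be the span of the columns of $He,\ HC_t^\top,\ V_{t_0+1},\dots,V_t$. Return the feasible minimizer of $f_t$ in $\mathcal V_t$.

**Algorithm 2** REBUILD

1. Compute an orthonormal basis $Q$ for the columns of $Y^\top U_t^\top$, and a Cholesky factorization $\Sigma=Q^\top Y^\top G_tYQ=LL^\top$.
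2. Add $YQ(\Sigma^{-1}-I)(YQ)^\top$ to $H$, then add $YQ(L^{-\top}-I)Q^\top$ to $Y$. Update $G$, $Y\Omega$ and the factored differences accordingly.
3. Store $\bar Hm$ for the rows $m$ of $E_t$. Start a new epoch.
4. If the phase is over, set $\bar H=H$ and $\bar Y=Y$, choose a new cache by Lemma 3.3, and compute the vectors $\bar Hm$ and $\bar Y\gamma$ for the new phase.

REBUILD is exact. Indeed $Y^\top G_tY=(I-QQ^\top)+Q\Sigma Q^\top$, and Step 2 multiplies $Y$ on the right by $(I-QQ^\top)+QL^{-\top}Q^\top$.

### 3.2 CORRECTNESS

The statistic $\hat\theta$ has mean $\theta_t=\mathrm{tr}\big(F_t(G_t^c)^{-1}F_t^\top\big)$. Its samples have influenced nothing before time $t$. By Fact A.2, w.h.p. $\hat\theta\in[\theta_t/2,2\theta_t]$ at all times, and we assume this from now on. Whenever Step 4 is reached we have $\theta_t\le\eta$, so $F_t^\top F_t\preceq\eta G_t^c$ and

$$G_t^-\succeq(1-\eta)G_t^c\succeq\tfrac12G_t^c. \tag{5}$$

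Outputs of Step 3 are exact. So in this subsection, $t$ is a time at which Step 4 is reached. Let $\mathcal U_t$ be the column span of $Y^\top U_t^\top$, which has dimension at most $k$. Let $\Pi_t$ be the orthogonal projection onto it.

**Lemma 3.4** (Frame). *Against an adaptive adversary, w.h.p. $\|\Omega\|^2=O(d)$, and $\|\Omega_t^\top v\|^2\ge s\|v\|^2/16$ for all $t$ and all $v\in\mathcal U_t$.*

*Proof.* For a unit vector $v$, let $S(v)$ be the set of columns $\omega$ of $\Omega$ with $|\langle\omega,v\rangle|\ge1/2$. By Fact A.3, w.h.p. $\|\Omega\|^2=O(d)$ and $|S(v)|\ge N/2$ for every unit $v\in\mathbb R^d$.

Condition on such an $\Omega$ and on the whole history before $\Omega_t$ is chosen. This fixes $\mathcal U_t$. At most $ks\le2d\le N/10$ columns have been used, so each $S(v)$ contains at least a $0.4$ fraction of the unused ones. By Hoeffding's inequality for sampling without replacement, a fixed $S(v)$ contributes fewer than $s/4$ columns to $\Omega_t$ with probability at most $\exp(-cs)$, for a constant $c>0$.

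For unit $v\in\mathcal U_t$, the set $S(v)$ is determined by the position of $v$ in an arrangement of $2N$ hyperplanes in dimension at most $k$. So there are $N^{O(k)}$ such sets. Since $s\ge d^{4/5}$ and $k\le d^{1/5}$, a union bound applies. Each column in $S(v)$ adds at least $1/4$ to $\|\Omega_t^\top v\|^2$. ∎

**Lemma 3.5** (Splitting). *Every vector $v$ can be written as $p+Yy$, where $p$ is in the column span of $HC_t^\top$ and $\|y\|^2\le2\|v\|^2_{G_t^-}$. If $v\in Y\mathcal U_t$, then $y\in\mathcal U_t$.*

*Proof.* Let $p$ be the $G$-orthogonal projection of $v$ onto that span, and write $v-p=Yy$. Orthogonality says that $C_tYy=0$. Hence $p$ and $Yy$ are also $G_t^c$-orthogonal, and

$$\|y\|^2=\|Yy\|_G^2=\|Yy\|^2_{G_t^c}\le\|v\|^2_{G_t^c}\le2\|v\|^2_{G_t^-}$$

by (5). Finally, $Y\mathcal U_t$ is the column span of $HU_t^\top$, which contains $p$. ∎

The next lemma turns any point of $\mathcal V_t$ near the optimum into a good feasible point.

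**Lemma 3.6** (Repair). *On the event of Lemma 3.4, if $z_t+Y\xi\in\mathcal V_t$, then*

$$f_t(\hat z_t)-\mathrm{OPT}_t\le2\|\xi\|^2+O(k)\,\|\Pi_t\xi\|^2 .$$

*Proof.* Let $Q$ be an orthonormal basis of $\mathcal U_t$. Put $X=\Omega_t^\top Q$ and $\xi'=\Omega_tX(X^\top X)^{-1}Q^\top\xi$. Then $Q^\top\xi'=Q^\top\xi$, and Lemma 3.4 gives

$$\|\xi'\|^2\le\frac{16\|\Omega\|^2}{s}\|\Pi_t\xi\|^2=O(k)\|\Pi_t\xi\|^2 .$$

The vector $Y\xi'$ lies in the column span of $V_t$, so $z=z_t+Y(\xi-\xi')$ lies in $\mathcal V_t$. Also $U_t(z-z_t)=0$. Therefore $z$ is feasible, and $z-z_t$ has the same norm under $G_t$ as under $G$. By (1), $f_t(z)-\mathrm{OPT}_t=\|\xi-\xi'\|^2$. The output $\hat z_t$ is at least as good as $z$. ∎

We use one consequence of stability. If $j\Delta\le1/2$, then $(1-\Delta)^{-j}\le2$, so

$$\mathrm{OPT}_{t-j}\le2\,\mathrm{OPT}_t,\qquad\delta_i\le2\Delta\,\mathrm{OPT}_t\quad(t-j<i\le t). \tag{6}$$

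**Lemma 3.7** (Adaptive error). *W.h.p., for all $t$, $f_t(\hat z_t)-\mathrm{OPT}_t=O(k\min\{1,k^2\Delta\})\,\mathrm{OPT}_t$.*

*Proof.* The vector $z_{t_0}$ is a multiple of $He$, so it lies in $\mathcal V_t$. For $c\in\{0,1\}$, split $z_t-cz_{t_0}=p+Yy$ by Lemma 3.5. Then $z_t-Yy\in\mathcal V_t$, and Lemma 3.6 bounds the excess loss by $O(k)\|z_t-cz_{t_0}\|^2_{G_t^-}$.

For $c=0$ this is $O(k)\,\mathrm{OPT}_t$ by (3), which suffices if $k\Delta>1/2$. Otherwise take also $c=1$. By (2), (3) and (6),

$$\|z_t-z_{t_0}\|_{G_t^-}\le\sum_{i=t_0+1}^t\sqrt{\delta_i}\le k\sqrt{2\Delta\,\mathrm{OPT}_t}.\qquad∎$$

**Lemma 3.8** (Oblivious error). *Against an oblivious adversary, w.h.p., for all $t$, $f_t(\hat z_t)-\mathrm{OPT}_t=O(k\min\{\sqrt\Delta,k\Delta\})\,\mathrm{OPT}_t$.*

*Proof.* By Lemma 3.7 we may assume $\Delta\le1/16$. Put $j=\lceil\Delta^{-1/2}\rceil$, so that $j\Delta\le1/2$.

The entries of $\Omega$ affect neither the updates, nor $Y$, nor the cache, nor the epoch boundaries, nor the chosen column indices. Condition on all of these. The matrices $\Omega_i$ of one epoch use disjoint columns, so they are independent standard Gaussian matrices.

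*Step 1: decompose the optimum.* We write $z_t=cz_{t_0}+\sum_iv_i$ as follows.

- If $t-t_0\le j$, take $c=1$ and $v_i=z_i-z_{i-1}$ for $t_0<i\le t$.
- Otherwise take $c=0$ and $v_i=z_i-z_{i-1}+z_{t-j}/j$ for $t-j<i\le t$.

For $t_0\le l\le i$, the vector $Gz_l=\mathrm{OPT}_l\,e-(G_l-G)z_l$ is a combination of rows of $U_i$. So $z_l\in Y\mathcal U_i$, and hence $v_i\in Y\mathcal U_i$. Lemma 3.5 at time $i$ gives $v_i=p_i+Yy_i$, with $p_i\in\mathcal V_t$ and $y_i\in\mathcal U_i$.

Let $\nu=\sum_i\|y_i\|^2$. By (2), (3) and (6), the ratio $\nu/\mathrm{OPT}_t$ is $O(\min\{j,k\}\Delta)$ in the first case. In the second case, where $k>j$, it is $O(j\Delta+1/j)$. In both cases,

$$\nu=O(\min\{\sqrt\Delta,k\Delta\})\,\mathrm{OPT}_t .$$

*Step 2: approximate each piece.* Since $y_i\in\mathcal U_i$, the vector $Y\Omega_i\Omega_i^\top y_i$ is in the column span of $V_i$. Therefore $z_t+Y\xi\in\mathcal V_t$ for

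$$\xi=\sum_i\big(\Omega_i\Omega_i^\top y_i/s-y_i\big).$$

*Step 3: bound $\xi$.* Discard the terms with $y_i=0$. Put $u_i=y_i/\|y_i\|$ and $g_i=\Omega_i^\top u_i$. Then $\xi=\xi_1+\xi_2$, where

$$\xi_1=\sum_i\Big(\frac{\|g_i\|^2}{s}-1\Big)y_i,\qquad \xi_2=\sum_i\frac{\|y_i\|}{s}(I-u_iu_i^\top)\Omega_ig_i .$$

W.h.p. $\|g_i\|^2/s=1\pm O(\sqrt{\log d/s})$ for all $i$. By Cauchy–Schwarz, $\|\xi_1\|^2=O(k\nu\log d/s)=O(\nu)$.

The matrix $(I-u_iu_i^\top)\Omega_i$ is independent of $g_i$. So, given the $g_i$, the vector $\xi_2$ is a centered Gaussian with covariance at most $(2\nu/s)I$. By Fact A.2, w.h.p.

$$\|\xi_2\|^2=O(d\nu/s)=O(k\nu),\qquad\|\Pi_t\xi_2\|^2=O\big((k+\log d)\nu/s\big)=O(\nu).$$

Lemma 3.6 now bounds the excess loss by $O(k\nu)$. A union bound over $t$ completes the proof. ∎

### 3.3 TIME ANALYSIS

**Lemma 3.9** (Early rebuilds are rare). *During the first $\ell$ updates of a phase, the event $\hat\theta>\eta/2$ occurs $O(\ell\log d/k)$ times.*

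*Proof.* Let $W$ be the matrix of Lemma 3.3 for this phase. Let $W_t$ be $W$ without the terms of the rows deleted by time $t$. This sequence is decreasing, and $I\preceq W_t\preceq G_t^-\preceq G_t^c$.

Suppose that the event ends an epoch at time $t$. Then $\theta_t>\eta/4$. The rows of $F_t$ are uncached, so they were present at the start of the phase with weight 1. Hence $W_{t_0}\succeq W_t+F_t^\top F_t$, and

$$\frac{\det W_{t_0}}{\det W_t}\ge\det\big(I+F_tW_t^{-1}F_t^\top\big)\ge1+\theta_t>1+\eta/4 .$$

Now let $t$ be the $\ell$-th update of the phase. The eigenvalues $\lambda_i$ of $W^{-1/2}W_tW^{-1/2}$ lie in $[d^{-O(1)},1]$. By Lemma 3.3, $\sum_i(1-\lambda_i)\le21\ell/K$. On this interval, convexity gives $-\ln\lambda\le O(\log d)(1-\lambda)$. So $\ln\det W-\ln\det W_t=O(\ell\log d/K)$. Dividing by $\ln(1+\eta/4)$ proves the claim. ∎

**Lemma 3.10** (Amortized update time). *W.h.p. the amortized update time is $d^{2+o(1)}/(k\eta)$.*

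*Proof.* *Work per update.* Steps 1–2 cost $\tilde O(ds+dk^2)$. In Step 4 we compute $X_t=(Y\Omega_t)^\top U_t^\top$, then $V_t=(Y\Omega_t)X_t$, and also $Y^{-1}V_t=\Omega_tX_t$. These products have dimensions $d,s,k$, and cost $d^{2+o(1)}/k$ by Fact A.1.

Step 5 has $O(k^2)$ spanning vectors. Each $G$-inner product among them costs $O(d)$. For two columns of the $V_i$ we use the stored images under $Y^{-1}$, and otherwise we use $(Hm)^\top Gv=m^\top v$. Correcting for the updated rows gives their Gram matrix under $G_t$, in total time $O(dk^4)$. Minimizing this quadratic form under one linear constraint costs $O(k^6)$. Both terms are $O(d^2/k)$, because $k^5\le d$.

*Work per epoch.* Steps 1–3 of REBUILD consist of products of dimensions $O(d),O(d),O(k)$ and $O(dk^2)$ further work. They cost $d^{2+o(1)}$. By Lemma 3.9 there are $\tilde O(T/k)$ rebuilds.

*Work per phase.* The weights and the stored vectors cost $\tilde O(Kd^{2.4})$. Per update this is $\tilde O(k^2d^{1.4}/\eta)$, which is $\tilde O(d^2/(k\eta))$ because $k^3\le d^{0.6}$. ∎

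Lemmas 3.7, 3.8 and 3.10 prove Theorem 3.1.

## 4 HARDNESS RESULT

**Conjecture 4.1** (OMv; Henzinger et al., 2015). *Fix $\gamma>0$. No algorithm can preprocess $B\in\{0,1\}^{n\times n}$ in polynomial time and then compute its Boolean products with $\mathrm{poly}(n)$ vectors, presented online, in amortized time $O(n^{2-\gamma})$ and with error probability at most $1/3$.*

**Theorem 4.2** (Hardness of fully dynamic LSR). *Let $k=k_{\rm ad}$ for adaptive adversaries and $k=k_{\rm ob}$ for oblivious ones, and suppose $k\le d^{1-c}$ for a constant $c>0$. Suppose that $(\epsilon,\Delta)$-LSR under Assumption 2.2 has amortized update time $\tau$. Then OMv in dimension $\Theta(d)$ can be solved in amortized time $\tilde O(k(\tau+d))$. Under Conjecture 4.1, therefore, $\tau\ge d^{2-o(1)}/k$.*

The conjecture is assumed in the machine model in which the data structure runs. Our tightness claims refer to the model of Section 2. The reduction in fact computes $Bq$ over the integers.

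The idea is to move the optimum along a sphere. Turning a constraint by an angle $\varphi$ moves the optimum by about $\varphi$, but changes the optimal loss by only about $\varphi^2$.

*Proof.* **The instance.** The unknowns are $v=(x,w)\in\mathbb R^n\times\mathbb R$ and $y\in\mathbb R^n$, so $d=2n+2$. To *impose* a linear equation means to insert it as a row multiplied by $\rho$. The loss is then

$$1+\|v\|^2+\|y\|^2+\rho^2\cdot(\text{sum of squared violations}).$$

We permanently impose the $n$ equations $y=\lambda Bx$. We choose $1/\lambda$, and then $\rho$, to be sufficiently large powers of $n$. A quantity is *negligible* if these choices make it smaller than any required inverse polynomial.

At all times, at least one equation $\langle u,v\rangle=1$ with $\|u\|=1$ is imposed. It forces

$$\mathrm{OPT}\ge1+\min_{a}\big(a^2+\rho^2(a-1)^2\big)\ge2-\rho^{-2}.$$

If some $v$ satisfies all the equations imposed on $v$, then $\mathrm{OPT}\le1+(1+\lambda^2n^2)\|v\|^2$. There will always be such a $v$ with $\|v\|^2\le1+\Delta/3$. So the sequence is $\Delta$-stable.

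**Rotation.** For a unit vector $p\in\mathbb R^n$, let $u(\varphi)=(p\sin\varphi,\cos\varphi)$. The resting state has the single equation $\langle u(0),v\rangle=1$ on $v$, which does not depend on $p$.

To move from $\varphi$ to $\varphi'$ with $|\varphi-\varphi'|\le\sqrt\Delta$, impose the new equation and then delete the old one. Both are satisfied by $u(\frac{\varphi+\varphi'}2)/\cos\frac{\varphi-\varphi'}2$. Its squared norm is $1+\tan^2\frac{\varphi-\varphi'}2\le1+\Delta/3$. Thus rotating to an angle $\theta$ and back takes $O(1+\theta/\sqrt\Delta)$ updates.

**Reading an output.** We read outputs only when the unit vector $u=u(\theta)$ satisfies all the equations on $v$. Then $\mathrm{OPT}=2$ up to a negligible error. So an output $(v,y)$ violates each equation negligibly, and $\|v\|^2\le1+2\epsilon$ up to a negligible error. Put $h=v-\langle u,v\rangle u$. Then

$$\|h\|^2\le3\epsilon,\qquad\text{and}\qquad v-(u+h)\ \text{ and }\ y/\lambda-Bx\ \text{ are negligible}. \tag{7}$$

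In particular we learn $Bx$. By linearity, we also learn the image under $B$ of any combination of outputs with polynomially bounded coefficients.

**Refinement.** Given a query $q\in\{0,1\}^n$, start with the residual $q$. Repeatedly let $p$ be the direction of the residual, and subtract a vector whose image under $B$ is known. Stop when the residual has norm below $n^{-2}$. As $\|B\|\le n$, rounding the sum of the known images gives $Bq$. The norm must be halved $O(\log n)$ times. It remains to show that one halving takes $O(k)$ updates, with $O(d)$ additional work for each.

**Adaptive adversaries.** Rotate to $\theta=\min\{1,(\epsilon\sqrt\Delta)^{1/3}\}$, and put $j=\lceil16\epsilon/\sin^2\theta\rceil$. For $i=1,\dots,j$, read the output $v_i$, form $h_i$ as in (7), and impose $\langle h_i,v\rangle=0$. The vector $u$ satisfies these equations, so stability and (7) continue to hold.

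For $l<i$, the inner product $\langle h_l,h_i\rangle=\langle h_l,v_i\rangle$ is negligible. So the average $\bar v=(\bar x,\bar w)$ of the outputs satisfies

$$\|\bar v-u\|^2\le4\epsilon/j\le\tfrac14\sin^2\theta .$$

Hence $\|\bar x/\sin\theta-p\|\le1/2$, which halves the residual. Delete the $j$ equations and rotate back.

This takes $O(1+\theta/\sqrt\Delta+\epsilon/\theta^2)$ updates. If $\theta<1$, the last two terms both equal $(\epsilon/\Delta)^{1/3}$. If $\theta=1$, then $1/\sqrt\Delta\le\epsilon$. In either case the count is $O(k_{\rm ad})$.

**Oblivious adversaries.** A *round* consists of rotating, reading one output and rotating back.

- If $\epsilon\le1/16$, take $\sin\theta=4\sqrt\epsilon$. By (7), $\|x/\sin\theta-p\|\le1/2$. So one round of $O(1+\sqrt{\epsilon/\Delta})$ updates halves the residual.
- If $\epsilon>1/16$, take $\theta=\pi/2$. Then $\langle p,x\rangle\ge1/2$ and $\|x\|^2=O(\epsilon)$. Subtracting the projection of the residual onto $x$ multiplies its squared norm by $1-\Omega(1/\epsilon)$. So $O(\epsilon)$ rounds of $O(1/\sqrt\Delta)$ updates halve it.

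In either case the count is $O(k_{\rm ob})$.

To keep the inputs oblivious, run the $i$-th round of every query on the $i$-th of $O(k\log n)$ independent copies of the data structure. The input to copy $i$ depends only on the OMv instance and on copies $1,\dots,i-1$. It is therefore independent of the randomness of copy $i$. By a union bound, all copies succeed with probability $1-o(1)$. ∎

## 5 CONCLUSION

Under OMv, we have determined the update time of fully dynamic LSR as a function of accuracy, stability and the type of adversary, throughout the range from $d^{1.8}$ to $d^2$. One algorithm is optimal against both adversaries. The optimal loss and the leverage scores can be estimated in truly subquadratic time with no stability promise.

Three questions remain. Does the trade-off stay tight below $d^{1.8}$? Can adaptive estimation reach the oblivious exponent $1.53$? Do the same bounds hold with $O(\log d)$-bit arithmetic?

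## A PRELIMINARY

**Fact A.1** (Matrix multiplication; Le Gall & Urrutia, 2018). *A matrix product with dimensions $n,n,n^a$, in any order, costs $n^{2+o(1)}$ for $a\le1/4$, $O(n^{2.058})$ for $a=0.529$, and $O(n^{2.4})$ for $a=1$.*

Inversion and Cholesky factorization also cost $O(n^{2.4})$, by the standard block recursions. If $k\le d^{1/5}$, then $k\le s^{1/4}$. A product with dimensions $d,O(s),O(k)$ therefore splits into $O(k)$ products of cost $s^{2+o(1)}$, for a total of $d^{2+o(1)}/k$.

**Fact A.2** (Gaussian norms; see Vershynin, 2018). *For i.i.d. $g_1,\dots,g_r\sim\mathcal N(0,\Sigma)$ and $0<\epsilon<1$, we have $\frac1r\sum_i\|g_i\|^2=(1\pm\epsilon)\,\mathrm{tr}\,\Sigma$ except with probability $2\exp(-c\epsilon^2r)$. A centered Gaussian vector in $\mathbb R^h$ with covariance at most $I$ has squared norm $O(h+\log d)$ w.h.p.*

**Fact A.3** (Gaussian frames). *Let $\Omega$ be a standard Gaussian $d\times c_0d$ matrix, with $c_0$ a large constant. W.h.p. $\|\Omega\|^2=O(d)$, and for every unit $v$ at least half of the columns $\omega$ satisfy $|\langle\omega,v\rangle|\ge1/2$.*

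The norm bound is standard. For the second claim, each event $\{\omega:|\langle\omega,v\rangle|\ge1/2\}$ has probability above $0.6$. These events form a class of VC dimension $O(d)$, so the Vapnik–Chervonenkis uniform convergence theorem applies.

**Fact A.4** (Sparse embeddings; Cohen, 2016). *There is a random matrix $\Phi$ with $\tilde O(d/\epsilon^2)$ rows and $\tilde O(1/\epsilon)$ nonzeros per column such that, for any fixed $M$ with $d$ columns, w.h.p. $(1-\epsilon)M^\top M\preceq(\Phi M)^\top\Phi M\preceq(1+\epsilon)M^\top M$.*

## B MISSING PROOFS FROM SECTION 3

### B.1 THE CACHE

*Proof of Lemma 3.3.* **A fixed point.** Write $W(w)=I+\sum_iw_im_im_i^\top$ and $\ell_i(w)=m_i^\top W(w)^{-1}m_i$. Choose an integer $2\le q=O(\log d)$ with $K\|m_i\|^2\le\exp(q)$ for all rows. Define

$$\Psi(w)_i=\min\big\{1,\ (K\ell_i(w))^{-(1-1/q)}\big\}\in[\exp(-q),1].$$

The map $\Psi$ is monotone increasing. Changing each weight by a factor of at most $\exp(a)$ changes each $\ell_i$ by a factor of at most $\exp(a)$. So $\Psi$ contracts the metric $\|\ln w-\ln w'\|_\infty$ by $1-1/q$, and it has a fixed point $w^*$.

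If $w_i^*=1$, then $K\ell_i(w^*)\le1$. Otherwise

$$Kw_i^*\ell_i(w^*)=(K\ell_i(w^*))^{1/q}\in(1,\exp(1)].$$

Since $\sum_iw_i^*\ell_i(w^*)\le d$, at most $dK$ of the weights $w_i^*$ are below 1.

**The iteration.** Start from the all-ones vector. In each round, apply $\Psi$ with estimates $\hat\ell_i\in[\exp(-1/q)\ell_i,\ \ell_i]$ in place of the $\ell_i$. By monotonicity, every iterate is at least $w^*$. So every iterate has at most $dK$ weights below 1.

The distance $a_j$ to $w^*$ satisfies $a_0\le q$ and $a_{j+1}\le(1-1/q)a_j+1/q$. After $\lceil q\ln q\rceil$ rounds it is at most 2. Then

$$w_i\ell_i(w)\le\exp(2)\,w_i^*\ell_i(w^*)\le21/K .$$

**One round.** Form $W(w)$ from $G$ by correcting for the at most $dK$ reweighted rows, and factor its inverse. This costs $O(Kd^{2.4})$. Multiply the factor by a suitably scaled fresh Gaussian matrix with $O(q^2\log d)$ columns. By Fact A.2, this gives a matrix $X$ such that w.h.p. the numbers $\hat\ell_i=\|X^\top m_i\|^2$ are valid estimates for all rows.

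We must list the rows with $\hat\ell_i>1/K$. The reweighted rows are checked directly, in time $\tilde O(Kd^2)$. The remaining rows have weight 1, so their estimates sum to at most $d$.

To search them, we maintain a balanced binary tree over the $\mathrm{poly}(d)$ row identifiers. Each identifier $i$ has a private vector $g_i\sim\mathcal N(0,I_r/r)$, with $r=O(\log d)$. A node stores $S=\sum_ig_im_i^\top$, summed over the present rows below it. Inserting or removing a row costs $\tilde O(d)$.

Temporarily remove the reweighted rows. For a query independent of the $g_i$, Fact A.2 shows that w.h.p. $\|SX\|_F^2$ is within a factor 2 of the sum of the $\hat\ell_i$ below the node. Descend into the nodes where this estimate exceeds $1/(2K)$, and check the leaves exactly. This finds every required row. It expands at most $4dK$ nodes per level, so it costs $\tilde O(Kd^2)$.

**Adaptivity.** Consider an ideal execution of the whole data structure, in which every tree search is replaced by a full scan. That execution never uses the $g_i$, so its rows and queries are independent of them. W.h.p. the tree therefore answers all of its queries correctly, within the stated time. On that event, the real and ideal executions coincide by induction. ∎

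### B.2 ESTIMATION

**Lemma B.1** (Sampling). *Let $E_t$ have $h$ rows. Let $\Gamma$ have $h+r$ i.i.d. columns drawn from $\mathcal N(0,(G_t^c)^{-1})$. Put $X=E_t\Gamma+\Xi$, where $\Xi$ is an independent standard Gaussian matrix. Let $P$ be an orthonormal basis of $\ker X$, computed from $X$ alone. Then $\Gamma P$ has $r$ i.i.d. columns drawn from $\mathcal N(0,\tilde G_t^{-1})$, where $\tilde G_t=G_t^c+E_t^\top E_t$.*

*Proof.* Almost surely $X$ has rank $h$. Put $H_c=(G_t^c)^{-1}$. Gaussian conditioning, applied to each column, gives $\Gamma=ZX+\Gamma'$. Here $Z$ is a fixed matrix, and $\Gamma'$ is independent of $X$ with i.i.d. centered Gaussian columns of covariance

$$H_c-H_cE_t^\top(I+E_tH_cE_t^\top)^{-1}E_tH_c=\tilde G_t^{-1}.$$

Since $XP=0$, we have $\Gamma P=\Gamma'P$. Conditioning on $X$ and using rotation invariance gives the claim. ∎

*Proof of Theorem 3.2.* **(a)** Run Steps 1–3 of Algorithm 1 with $k=\lfloor d^{1/5}\rfloor$ and $\eta=\epsilon/4$. After each update, either (5) holds or a rebuild has emptied $F_t$. In both cases

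$$(1-\eta)\tilde G_t\preceq G_t\preceq\tilde G_t .$$

Draw $r$ fresh samples from $\mathcal N(0,\tilde G_t^{-1})$ using (4) and Lemma B.1. Divide them by $\sqrt r$ to form $J_t$. Fact A.2, applied conditionally on the past, gives the accuracy.

We draw the samples in $\lceil r/k\rceil=\tilde O(1/\epsilon)$ batches of $k$. A batch needs at most $2k$ vectors $Y\gamma$. Computing these from the stored $\bar Y\gamma$ takes two products of dimensions $d,O(s),O(k)$, which cost $d^{2+o(1)}/k$. The rest of the batch costs $O(dk^2)$. A phase consumes $\tilde O(d/\epsilon)$ stored vectors, which cost $\tilde O(d^{2.4}/\epsilon)$ to prepare. With Lemma 3.10, the amortized time is $d^{1.8+o(1)}/\epsilon$.

**(b)** Let $M_t$ have one row for each identifier, equal to zero when that row is absent. Draw $\Phi$ from Fact A.4 with accuracy $\epsilon/8$. W.h.p. it is valid for every $M_t$. Each update replaces $\tilde O(1/\epsilon)$ rows of $\Phi M_t$. So it suffices to handle an oblivious sequence with only $\tilde O(d/\epsilon^2)$ rows present at any time. We suppress factors polynomial in $1/\epsilon$ and $\log d$.

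Use epochs of $k=\lceil d^{0.529}\rceil$ updates, without phases or tests. Cache every row and store $Hm$ explicitly, so that $F_t$ is always empty and $\tilde G_t=G_t$. At the end of an epoch, do the following:

1. Run Steps 1–2 of REBUILD on $G$, $H$ and $Y$.
2. Apply the low-rank change of $H$ to the stored vectors, and compute $Hm$ for the new rows.
3. Compute $Y\gamma$ for $k+r$ Gaussian vectors $\gamma$.

These are products of dimensions $d,d,k$. They cost $d^{2.058}/k\le d^{1.529}$ per update.

We reuse the vectors $Y\gamma$ throughout the epoch. The updates are independent of them, so Lemma B.1 applies at each time separately.

Let $D_t$ have as its columns these vectors and the columns of $HC_t^\top$. Maintaining $U_tD_t$ costs $O(d(k+r))$ per update. By (4), $\Gamma=D_t\Theta$ for a matrix $\Theta$ with $O(k+r)$ rows and columns. Both $C_tHC_t^\top$ and $E_tD_t$ are submatrices of $U_tD_t$. So $\Theta$, $X$ and $P$ can be computed in time $O((k+r)^{2.4})$. Finally, $J_t=D_t(\Theta P)/\sqrt r$ costs $O(d(k+r)r)$. The total is $\epsilon^{-O(1)}d^{1.53}$ per update. ∎
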